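# Limited Observation Beats Full Observation in Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ridge regression when the learner may observe only $k$ of the $d$ attributes of each training example. The best known algorithm, due to Hazan and Koren (2012), reaches excess risk $\varepsilon$ after observing $O(d/\varepsilon^2)$ attributes in total. This equals the cost of full-information learning, and it is optimal when the output must obey the same norm constraint as the comparator. We show that once this requirement is dropped, $\Theta(d/\varepsilon+1/\varepsilon^3)$ attributes are necessary and sufficient for every $d\ge1/\varepsilon$, even with two attributes per example. In high dimension, limited observation is therefore cheaper than full observation by a factor of $1/\varepsilon$ in the worst case. We determine the sample complexity up to constants for every budget $k\ge2$ and every bound on the norm of the output. The saving extends to smooth Lipschitz losses such as the logistic loss, and is impossible for the absolute loss.

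## 1. Introduction

A regression model is usually trained on examples whose attributes are all known. Sometimes each attribute has to be paid for, as with laboratory tests in a clinical study. The cost of learning is then the number of attributes measured, and there is often a cap on how many can be measured for one participant.

Cesa-Bianchi et al. (2010) asked whether such a cap increases the total cost. Hazan and Koren (2012) showed that for Ridge regression it does not: $O(d/\varepsilon^2)$ attributes suffice, as with full information. They also proved a matching lower bound, and the worst-case problem has since been regarded as settled (Kukliansky and Shamir, 2015; Chen and de Wolf, 2023). Here we ask the reverse question: *can a learner that observes a few attributes per example need far fewer attributes, in the worst case, than every learner that observes its examples in full?*

We show that it can. The known lower bound applies to *proper* learners, whose output lies in the same unit ball as the comparator. In its hard instance the label is $1$, and each example is a signed basis vector from a hidden set of $1/\varepsilon^2$ coordinates. A proper learner must find a constant fraction of this set. However, putting weights $\pm1$ on just $O(1/\varepsilon)$ of these coordinates predicts equally well, and each coordinate costs only $O(d)$ observations to find. We prove that a saving of this size is available for every distribution. The table gives the total number of attributes needed when $d\ge1/\varepsilon^2$, which is the regime of the earlier lower bound.

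| Problem | New bound | Previous bound |
|---|---|---|
| Ridge | $\Theta(d/\varepsilon)$ | $O(d/\varepsilon^2)$ |
| Ridge, output of norm at most $R$ | $\Theta\big(d/\varepsilon+d/(R^2\varepsilon^2)\big)$ | $O(d/\varepsilon^2)$, tight for $R=1$ |
| Smooth Lipschitz losses | $O(d/\varepsilon)$ | $O(d/\varepsilon^2)$ |
| Absolute loss, arbitrary output | $\Theta(d/\varepsilon^2)$ | $O(d/\varepsilon^2)$ |

*Table 1. Attributes needed to compete with the unit Euclidean ball.*

Dropping properness does not help a learner that reads whole examples, since $\Omega(1/\varepsilon^2)$ examples remain necessary. In the regime of the table, our bounds show that this optimal number of examples is already attained when an $\varepsilon$ fraction of each example is observed.

Our algorithms return linear predictors and spend $O(\log d)$ time per observed attribute. Up to this logarithm, their running time improves on that of stochastic gradient descent by the same factor of $1/\varepsilon$.

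### 1.1 Related work

Learning with limited attribute observation (LAO) goes back to Ben-David and Dichterman (1998). We use the gradient estimator of Hazan and Koren (2012), which builds on the $\ell_2$-sampling of Clarkson et al. (2012). Kukliansky and Shamir (2015) sample attributes according to estimated second moments. This helps when the moments are uneven, but leaves the worst case unchanged. Bullins et al. (2016) prove limits on the precision attainable with small budgets, and Chen and de Wolf (2023) prove a nearly tight lower bound for Lasso. Hazan et al. (2011) learn SVMs in sublinear time, with savings when the optimal error is small. Improper learning is also known to evade lower bounds in logistic regression (Foster et al., 2018).

The fact that a few randomly sampled features approximate a linear predictor is not new. It underlies length-squared sampling (Frieze et al., 2004), Maurey-type sparsification (Shalev-Shwartz et al., 2010) and random features (Rahimi and Recht, 2008). The closest result is that of Rudi and Rosasco (2017), who show that $\tilde O(1/\varepsilon)$ random features suffice for the squared loss. They assume uniformly bounded features, drawn from a known distribution and fully observed, and an unconstrained risk minimizer in the class. In our setting the right sampling distribution is unknown, the rescaled features are heavy-tailed, as few as two can be observed together, and the norm constraint may be active.

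## 2. Setting and Result Statement

### 2.1 Linear regression

Examples $(x,y)\in\mathbb R^d\times\mathbb R$ are drawn independently from an unknown distribution with $\|x\|\le1$ and $|y|\le1$, where $\|\cdot\|$ is the Euclidean norm. The risk of a predictor $h$ is $L(h)=\mathbb E\,\ell(h(x),y)$, and we identify a vector $w$ with the predictor $x\mapsto w^\top x$. Unless stated otherwise, $\ell(\hat y,y)=\frac12(\hat y-y)^2$. A predictor is *$\varepsilon$-accurate* if
$$L(h)\le L_\star+\varepsilon,\qquad L_\star:=\min_{\|w\|\le1}L(w).$$
The problem with $\|w\|\le B$ and $|y|\le B$ reduces to this one by rescaling, with $\varepsilon/B^2$ in place of $\varepsilon$.

An LAO learner sees the label of each training example and at most $k$ attributes of its choice. For $1\le R<\infty$, let $m_R(\varepsilon,d,k)$ be the least number of examples with which some LAO learner outputs a vector of norm at most $R$ that is $\varepsilon$-accurate with probability at least $3/4$, for every distribution. For $R=\infty$ we allow any predictor, linear or not.

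We write $v_i=\mathbb E[x_i^2]$, so that $\sum_iv_i\le1$, and $\|z\|_\Sigma^2=\mathbb E(z^\top x)^2$. The entrywise product is denoted by $\circ$. All hidden constants are absolute, and throughout $\varepsilon\le1/1280$.

### 2.2 Limitations on LAO regression

Our lower bounds hold in a more permissive model. The learner receives the labels of $m$ examples, and reads at most $N$ of their attributes in any adaptive order.

**Theorem 2.1.** *Let $d\ge1/\varepsilon$. If a learner outputs an $\varepsilon$-accurate predictor with probability at least $3/4$ for every distribution, then*
$$m=\Omega(1/\varepsilon^2)\qquad\text{and}\qquad N=\Omega(d/\varepsilon+1/\varepsilon^3).$$
*If its output is always a vector of norm at most $R$, then also $N=\Omega\big(d/(R^2\varepsilon^2)\big)$.*

For the absolute loss, the basic case of support-vector regression, nothing can be saved over stochastic gradient descent.

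**Theorem 2.2.** *Let $\ell(\hat y,y)=|\hat y-y|$ and $d\ge1/\varepsilon^2$. If a learner outputs an $\varepsilon$-accurate predictor with probability at least $3/4$ for every distribution, then $N=\Omega(d/\varepsilon^2)$.*

### 2.3 Our algorithmic results

Our main result is that Theorem 2.1 is tight in all of its parameters.

**Theorem 2.3.** *For all $d\ge1/\varepsilon$, $2\le k\le d$ and $1\le R\le\infty$,*
$$m_R(\varepsilon,d,k)=\Theta\left(\frac1{\varepsilon^2}+\frac1k\left(\frac d\varepsilon+\frac1{\varepsilon^3}+\frac d{R^2\varepsilon^2}\right)\right).$$

At $R=1$ this is the bound $\Theta(d/(k\varepsilon^2))$ of Hazan and Koren. The full saving is reached at $R=1/\sqrt\varepsilon$, and nonlinear predictors give no further gain. The full-information sample complexity $\Theta(1/\varepsilon^2)$ is attainable exactly when $k=\Omega(\varepsilon d+1/\varepsilon)$.

For smooth Lipschitz losses we show that $O(d/(k\varepsilon)+1/\varepsilon^2)$ examples suffice once $k$ exceeds a constant multiple of $1/\varepsilon$ (Theorem 4.1).

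## 3. Algorithms for LAO least-squares regression

The algorithm selects a small random set of attributes, rescales them, and runs gradient descent on them alone. It does this twice, and the first predictor guides the second selection. Its parameters are an integer $K\ge2$, which will be of order $1/\varepsilon$, and a sampling rate $\delta\in(0,1]$. We fix
$$\rho=30,\qquad M=\lceil K/\delta\rceil,\qquad \Lambda=100(\delta d+2K).$$

### 3.1 Attribute selection

We would like to keep attribute $i$ with probability about $Kv_i$. Estimating every $v_i$ is too expensive, but we can sample according to $v$ by rejection without knowing it. Estimates are then needed only for the attributes that were kept.

> **Procedure 1: Select$(r)$.** Input: $r\in\mathbb R^d_{\ge0}$ with $\sum_ir_i\le1$.
>
> 1. Set $n=0\in\mathbb Z^d$. For each $i$ independently, increment $n_i$ with probability $\delta$.
> 2. Repeat $K$ times: draw at most one index, choosing $i$ with probability $r_i$, and increment $n_i$.
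> 3. Split $[d]$ into $\lceil d/k\rceil$ groups of size at most $k$. For each group $G$, repeat $K$ times: observe the attributes in $G$ of a fresh example, draw at most one index, choosing $i\in G$ with probability $x_i^2$, and increment $n_i$.
> 4. Let $S=\{i:n_i>0\}$. If $|S|>\Lambda$, abort the whole algorithm with output $0$.
> 5. For $i\in S$, let $\hat v_i$ be the average of $x_i^2$ over $M$ fresh examples, observing up to $k$ attributes at a time.
> 6. For $i\in S$, set $\hat q_i=\delta+Kr_i+K\hat v_i$ and $a_i=\max\{1,1/\hat q_i\}$. Set $a_i=0$ for $i\notin S$. Return $a$.

The draw in line 3 is well defined because $\|x\|\le1$. We write
$$q_i:=\mathbb E\,n_i=\delta+Kr_i+Kv_i .$$
The weights $a$ define rescaled attributes $x_i'=\sqrt{a_i}\,x_i$ and a class of predictors
$$H_a=\{\sqrt a\circ u:\ u\in\mathbb R^S,\ \|u\|\le\rho\}.$$

### 3.2 Ridge regression

As in Hazan and Koren (2012), we estimate $u^\top x'$ from one attribute. We draw $j$ with probability $u_j^2/\|u\|^2$ and set
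$$\psi=\|u\|^2x'_j/u_j,\tag{1}$$
with $\psi=0$ if $u=0$.

After rescaling, the fourth moments $\mathbb E[x_i'^4]$ can be large, and their gradient estimator would lose a factor of $K$. These moments enter only when $j$ is the coordinate being updated. We therefore treat the diagonal term separately, and inflate it slightly so that the added curvature absorbs its noise.

> **Procedure 2: Fit$(a)$.**
>
> 1. If $S$ is empty, return $0$. Otherwise split $S$ into $\kappa=\lceil|S|/(k-1)\rceil$ groups of size at most $k-1$. Set $T=\kappa K^2$, $\eta=10^{-4}/(\kappa K)$ and $u^1=0$.
> 2. For $t=1,\dots,T$:
>    - Pick a group $G$ uniformly, and draw $j$ as in (1) with $u=u^t$.
>    - Observe the attributes in $G\cup\{j\}$ of a fresh example.
>    - Set $\tilde g_i=\kappa\big[x_i'\,(\mathbf 1[j\ne i]\,\psi-y)+(2a_i-1)\,x_i^2\,u^t_i\big]$ for $i\in G$, and $\tilde g_i=0$ otherwise.
>    - Let $u^{t+1}$ be the projection of $u^t-\eta\tilde g$ onto the ball of radius $\rho$.
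> 3. Let $\hat u$ be a uniformly random one of $u^1,\dots,u^T$. Return $\hat w=\sqrt a\circ\hat u$.

One round of selection is not enough. An attribute equal to $\varepsilon^{3/4}y$ can be worth about $\varepsilon^{3/4}$ to the comparator, yet sampling by variance finds it with probability only $O(\sqrt\varepsilon)$. The second round locates such attributes through a coarse estimate of the gradient.

> **Algorithm 3: SAER (Subsampled Attribute Efficient Regression).**
>
> 1. Let $\hat w^{(1)}=\mathrm{Fit}(\mathrm{Select}(0))$, with weights $a$ and coefficients $\hat u$.
> 2. Split $[d]$ into $\lceil d/(k-1)\rceil$ groups of size at most $k-1$. For each group $G$, take $K$ fresh examples. On each, draw $j$ as in (1) with $u=\hat u$ and observe $G\cup\{j\}$. For $i\in G$, let $\hat g_i$ be the average of $(\psi-y)x_i$.
> 3. Set $r_i=\hat g_i^2/\|\hat g\|^2$, or $r=0$ if $\hat g=0$.
> 4. Return $\hat w^{(2)}=\mathrm{Fit}(\mathrm{Select}(r))$.

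**Theorem 3.1.** *Let $2\le k\le d$ and $1/K\le\delta\le1$. SAER observes at most $k$ attributes from each of*
$$O\Big(K^2+\frac{Kd+K^3+\delta K^2d}{k}\Big)$$
*examples. Its output has norm at most $\rho/\sqrt\delta$, and with probability at least $7/8$ its risk is at most $L_\star+O(1/K)$.*

If $u^t$ is stored in a binary tree of partial sums of squares, with a global scale factor, the algorithm performs $O(\log d)$ arithmetic operations per observed attribute.

#### 3.2.1 Analysis

We analyze the algorithm as though it never aborted, and count the event $|S|>\Lambda$ as a failure. The proof rests on four lemmas, which are proved in Appendix A. Define
$$P(z)=\frac12\sum_{i\in S}\Big(1-\frac1{a_i}\Big)v_iz_i^2,\qquad \Gamma=1+\sum_ia_iv_i+\sum_{i\ne j}a_ia_j\,\mathbb E[x_i^2x_j^2].$$
The penalty $P$ has the form of the dropout regularizer (Wager et al., 2013). The first lemma shows that every fixed vector has a good approximation supported on $S$.

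**Lemma 3.2.** *For every input $r$ of Select, the following hold.*

*(a) $\operatorname{Var}(c^\top n)\le\sum_ic_i^2q_i$ for all $c\in\mathbb R^d$.*

*(b) $\mathbb E\,a_i\le13$ for all $i$, and $\mathbb E[a_ia_j]\le145$ for $i\ne j$. Hence $\mathbb E\,\Gamma\le159$.*

*(c) For any fixed $w$, the vector with entries $z_i=w_in_i/q_i$ satisfies*
$$\mathbb E\sum_{i\in S}\frac{z_i^2}{a_i}\le2\|w\|^2,\qquad \mathbb E\|z-w\|_\Sigma^2\le\frac{\|w\|^2}K,\qquad \mathbb E\,P(z)\le\frac{7\|w\|^2}K.$$

The second lemma shows that Fit competes with all of $H_a$.

**Lemma 3.3.** *Let $\delta\ge1/K$. Given $a$, with probability at least $0.99$ the output of Fit satisfies*
$$L(\hat w)\le\min_{z\in H_a}\{L(z)+2P(z)\}+O(\Gamma/K).$$

From now on, $w$ denotes a minimizer of $L$ over the ball of radius **two**. By first-order optimality, $\nabla L(w)=-\mu w$ for some $\mu\ge0$, with $\|w\|=2$ if $\mu>0$. Since $\|\nabla L(w)\|\le3$, we have $\mu\le3/2$. For $\|w'\|\le1$, convexity gives $L(w')\ge L(w)-\mu w^\top(w'-w)\ge L(w)+2\mu$. Thus
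$$L(w)+2\mu\le L_\star.\tag{2}$$
The slack $2\mu$ will pay for the fluctuations of the random selection. Let
$$D(z)=L(z)-L(w)-\nabla L(w)^\top(z-w)=L(z)-L(w)-\mu(4-w^\top z).$$
Every convex $f:\mathbb R\to\mathbb R$ with a $1$-Lipschitz derivative satisfies
$$\tfrac12\big(f'(s)-f'(t)\big)^2\le f(s)-f(t)-f'(t)(s-t)\le\tfrac12(s-t)^2.$$
Applying this to $\ell(\cdot,y)$ and using Cauchy–Schwarz, we get
$$D(z)\le\tfrac12\|z-w\|_\Sigma^2,\qquad\big(\nabla L(z)_i+\mu w_i\big)^2\le2v_iD(z).\tag{3}$$

The third lemma summarizes one round.

**Lemma 3.4.** *There is an absolute constant $C_1$ with the following property. Fix $r$, let $\hat w=\mathrm{Fit}(\mathrm{Select}(r))$, and let $z_i=w_in_i/q_i$. With probability at least $0.96$ we have $|S|\le\Lambda$, $\Gamma\le C_1$, $w^\top\hat w\le C_1$ and*
$$L(\hat w)\le L(w)+\mu\,(4-w^\top z)+C_1/K.\tag{4}$$

The last lemma bounds the error of the gradient estimate.

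**Lemma 3.5.** *For every $i$, $\ \mathbb E\big(\hat g_i-\nabla L(\hat w^{(1)})_i\big)^2=O(v_i/K)$.*

By (2) and (4), it is enough that either $\mu=O(1/K)$ or $w^\top z\ge2$. We show that the second round achieves this.

*Proof (of Theorem 3.1).* Each round uses at most $K\lceil d/k\rceil+M\lceil\Lambda/k\rceil+K^2\lceil\Lambda/(k-1)\rceil$ examples, where $M\le K^2$. Line 2 of SAER uses $K\lceil d/(k-1)\rceil$ more. This gives the stated count. The norm bound follows from $a_i\le1/\delta$.

We turn to the risk. Suppose first that $\mu\ge1/K$. Let $\mathcal E$ be the event of Lemma 3.4 in the first round. Since $w^\top z=\sum_iw_i^2n_i/q_i\ge0$, on $\mathcal E$ we have
$$D(\hat w^{(1)})\le\mu\,w^\top\hat w^{(1)}+C_1/K\le2C_1\mu.$$
Let $e=\hat g+\mu w$. By (3) and Lemma 3.5, there is an absolute constant $C_2$ such that
$$\mathbb E[e_i^2\,\mathbf 1_{\mathcal E}]\le C_2\,\mu v_i\qquad\text{for all }i.$$
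Call $i$ *good* if $e_i^2\le400C_2\mu v_i$, and *bad* otherwise. For each $i$, the probability that $\mathcal E$ holds and $i$ is bad is at most $1/400$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\sum_{i\text{ bad}}w_i^2]\le0.01$. By Markov's inequality, with probability at least $0.94$ the event $\mathcal E$ holds together with
$$\sum_{i\text{ bad}}w_i^2\le1\qquad\text{and}\qquad\|e\|^2\le100C_2\mu.$$

Condition on such an outcome of lines 1–3, and let $q,n,z$ refer to the second round. We have $\|\hat g\|^2\le8\mu^2+2\|e\|^2\le(12+200C_2)\mu$, and $\hat g_i^2=r_i\|\hat g\|^2$. With $C_3=24+800C_2$, every good $i$ therefore satisfies
$$\mu^2w_i^2\le2\hat g_i^2+2e_i^2\le C_3\,\mu\,(r_i+v_i)\le C_3\,\mu\,q_i/K.$$
Consider $Y=\sum_{i\text{ good}}w_i^2n_i/q_i$, which is at most $w^\top z$. Its mean is at least $3$. By Lemma 3.2(a),
$$\operatorname{Var}Y\le\sum_{i\text{ good}}\frac{w_i^4}{q_i}\le\frac{4C_3}{K\mu}.$$

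There are now two cases.

- If $\mu\ge400C_3/K$, Chebyshev's inequality gives $Y\ge2$ with conditional probability at least $0.99$. Apply Lemma 3.4 to the second round. With overall probability at least $0.89$, neither round aborts and $L(\hat w^{(2)})\le L(w)+2\mu+C_1/K\le L_\star+C_1/K$.
- If $\mu<400C_3/K$, which includes the case $\mu<1/K$, apply Lemma 3.4 to both rounds. With probability at least $0.92$, neither aborts and $L(\hat w^{(2)})\le L_\star+2\mu+C_1/K=L_\star+O(1/K)$. ∎

*Proof (of Theorem 2.3).* The lower bound is Theorem 2.1 with $N=km$. For $R\ge30$, apply Theorem 3.1 with $K=\Theta(1/\varepsilon)$ and $\delta=\max\{1/K,\,900/R^2\}$.

For $R<30$ we use Theorem 3.1 of Hazan and Koren (2012). It gives a vector of norm at most $1$ with expected excess risk $O(\sqrt{d/(km)})$. This excess risk is nonnegative, so by Markov's inequality $O(d/(k\varepsilon^2))$ examples suffice. ∎

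The confidence can be amplified by validation, although the candidates have large norm and heavy-tailed losses. The proof is in Appendix A.5.

**Proposition 3.6.** *For $0<\beta\le1/8$, the success probability in Theorem 3.1 can be raised to $1-\beta$ by using $O(\log^2(1/\beta)\log K)$ times as many examples.*

## 4. Regression with smooth losses

The selection argument uses only convexity and smoothness. The squared loss was needed to estimate gradients from two attributes. If the budget covers the whole selected set, the prediction can be computed exactly and this restriction disappears.

In this section $\ell(\cdot,y)$ is convex, and its derivative $\ell'$ is $1$-Lipschitz and bounded by $1$ in absolute value. We assume that $L(0)$ is finite. The logistic and Huber losses are examples.

**Theorem 4.1.** *Let $800K\le k\le d$. There is an LAO algorithm that uses $O(Kd/k+K^2)$ examples and returns a vector with at most $k/2$ nonzero entries whose risk is at most $L_\star+O(1/K)$ with probability at least $7/8$.*

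*Proof.* Take $\delta=k/(400d)$, so that $\Lambda\le k/2$ and $M=O(Kd/k)$. We make two changes to SAER.

In Fit, run $K^2$ steps with $\eta=1/K$. In each step observe all of $S$, and use the gradient $\ell'(u^\top x',y)\,x'$. Its second moment is at most $\sum_ia_iv_i\le\Gamma$. By the regret bound (5) in Appendix A.2,
$$\mathbb E\,L(\hat w)-\min_{z\in H_a}L(z)\le\frac{\rho^2+\Gamma}{2K}.$$
Markov's inequality gives the conclusion of Lemma 3.3.

In line 2 of SAER, use groups $G$ of size at most $\lfloor k/2\rfloor$, observe $G\cup S$, and average $\ell'(x^\top\hat w^{(1)},y)\,x_i$. This estimate is unbiased with variance at most $v_i/K$, which gives Lemma 3.5.

Lemma 3.2 holds for every $\delta$. Inequalities (2) and (3) remain valid, and now $\mu\le1/2$. Lemma 3.4 and the risk analysis of Theorem 3.1 use nothing else. Finally, each stage takes $O(Kd/k)$ or $O(K^2)$ examples. ∎

With $k=\Theta(1/\varepsilon)$, the number of attributes observed and the running time are both $O(d/\varepsilon+1/\varepsilon^3)$. The output is $O(1/\varepsilon)$-sparse, so it respects the budget at prediction time too.

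## 5. Conclusions and Open Questions

We have determined the sample complexity of Ridge regression with limited observation, up to constants, for every $d\ge1/\varepsilon$, every budget $k\ge2$ and every bound on the output norm. In high dimension the optimal learner observes a factor of $1/\varepsilon$ fewer attributes than any learner that reads whole examples. The saving holds for smooth losses and fails for the absolute loss.

Several questions remain. Our lower bounds do not cover $d<1/\varepsilon$, and we have not determined the optimal dependence on the confidence. Our constants are large, and we have not evaluated the algorithm experimentally. It would also be interesting to find the saving available for other $\ell_p$ constraints, and for attributes that are missing at random.

## References

- Ben-David, S. and Dichterman, E. Learning with restricted focus of attention. *JCSS*, 56(3), 1998.
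- Bullins, B., Hazan, E., and Koren, T. The limits of learning with missing data. *NIPS*, 2016.
- Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. Efficient learning with partially observed attributes. *ICML*, 2010.
- Chen, Y. and de Wolf, R. Quantum algorithms and lower bounds for linear regression with norm constraints. *ICALP*, 2023. arXiv:2110.13086.
- Clarkson, K., Hazan, E., and Woodruff, D. Sublinear optimization for machine learning. *JACM*, 59(5), 2012.
- Foster, D., Kale, S., Luo, H., Mohri, M., and Sridharan, K. Logistic regression: the importance of being improper. *COLT*, 2018.
- Frieze, A., Kannan, R., and Vempala, S. Fast Monte-Carlo algorithms for finding low-rank approximations. *JACM*, 51(6), 2004.
- Hazan, E. and Koren, T. Linear regression with limited observation. *ICML*, 2012. arXiv:1108.4559.
- Hazan, E., Koren, T., and Srebro, N. Beating SGD: learning SVMs in sublinear time. *NIPS*, 2011.
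- Kukliansky, D. and Shamir, O. Attribute efficient linear regression with distribution-dependent sampling. *ICML*, 2015. arXiv:1410.6382.
- Maurer, A. and Pontil, M. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- Rahimi, A. and Recht, B. Weighted sums of random kitchen sinks. *NIPS*, 2008.
- Rudi, A. and Rosasco, L. Generalization properties of learning with random features. *NIPS*, 2017. arXiv:1602.04474.
- Shalev-Shwartz, S., Srebro, N., and Zhang, T. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20(6), 2010.
- Wager, S., Wang, S., and Liang, P. Dropout training as adaptive regularization. *NIPS*, 2013.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Proofs

### A.1 Proof of Lemma 3.2

**(a)** The vector $n$ is a sum of independent random vectors $\xi$, each of which is zero or a standard basis vector. For each of them,
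$$\operatorname{Var}(c^\top\xi)\le\mathbb E(c^\top\xi)^2=\sum_ic_i^2\,\mathbb E\xi_i.$$
Summing proves (a). In particular, $\mathbb E\,n_i^2\le q_i^2+q_i$. For $i\neq j$ we have $\xi_i\xi_j=0$, so $\operatorname{Cov}(n_i,n_j)\le0$ and $\mathbb E[n_in_j]\le q_iq_j$.

**(b)** Let $\pi_i=\min\{1,q_i\}$. By Markov's inequality, for $i\ne j$,
$$\Pr[i\in S]\le\pi_i,\qquad\Pr[i,j\in S]\le\min\{1,q_i,q_j,q_iq_j\}=\pi_i\pi_j.$$
Condition on $n$ and let $i\in S$. Then $\hat q_i\ge\delta$, and $\hat q_i$ has mean $q_i$. The event $\hat q_i<q_i/2$ implies both $Kv_i>q_i/2$ and $\hat v_i<v_i/2$. By the Chernoff bound for variables in $[0,1]$, its probability is either zero or at most $e^{-Mv_i/8}\le e^{-q_i/(16\delta)}$. Since $\sup_{t>0}t^2e^{-t/16}<140$,
$$\mathbb E[\hat q_i^{-2}\mid n]\le\frac4{q_i^2}+\frac{e^{-q_i/(16\delta)}}{\delta^2}\le\frac{144}{q_i^2}.$$
It follows that $\mathbb E[a_i^2\mid n]\le145/\pi_i^2$. By Cauchy–Schwarz, for $i,j\in S$,
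$$\mathbb E[a_i\mid n]\le\frac{13}{\pi_i},\qquad \mathbb E[a_ia_j\mid n]\le\frac{145}{\pi_i\pi_j}.$$
Multiplying by the inclusion probabilities gives the first two claims. Since $\|x\|\le1$, they imply $\mathbb E\,\Gamma\le1+13+145$.

**(c)** For $i\in S$ we have $\mathbb E[1/a_i\mid n]=\mathbb E[\min\{1,\hat q_i\}\mid n]\le\pi_i$. Thus
$$\mathbb E\sum_{i\in S}\frac{z_i^2}{a_i}\le\sum_iw_i^2\Big(1+\frac1{q_i}\Big)\pi_i\le2\|w\|^2.$$
Next, $\mathbb Ez=w$. Apply (a) with $c_i=w_ix_i/q_i$ for an independent test point $x$. Since $q_i\ge Kv_i$,
$$\mathbb E\|z-w\|_\Sigma^2\le\sum_i\frac{w_i^2v_i}{q_i}\le\frac{\|w\|^2}K.$$
Finally, for $i\in S$ we have $1-1/a_i\le\mathbf 1[\hat q_i<1]$. Also $\Pr[\hat q_i<1\mid n]\le\mathbb E[1/\hat q_i\mid n]\le12/q_i$. Therefore
$$\mathbb E\,P(z)\le\frac12\sum_iw_i^2v_i\Big(1+\frac1{q_i}\Big)\min\Big\{1,\frac{12}{q_i}\Big\}\le\frac{13}2\sum_i\frac{w_i^2v_i}{q_i}\le\frac{7\|w\|^2}K.\qquad∎$$

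### A.2 Proof of Lemma 3.3

Fix $a$, and note that $1\le a_i\le K$ on $S$. If $S$ is empty there is nothing to prove. For $u\in\mathbb R^S$, let
$$p(u)=P(\sqrt a\circ u)=\frac12\sum_{i\in S}(a_i-1)v_iu_i^2,\qquad\Phi(u)=L(\sqrt a\circ u)+p(u).$$
Given the example and the current iterate $u$, the variable $\mathbf 1[j\ne i]\,\psi$ has mean $\sum_{l\ne i}u_lx_l'$ and second moment at most $\rho^2\sum_{l\ne i}a_lx_l^2$. Hence
$$\mathbb E[\tilde g_i\mid u]=\mathbb E\big[x_i'(u^\top x'-y)\big]+(a_i-1)v_iu_i=\nabla\Phi(u)_i.$$
We have $x_i^4\le x_i^2$ and $(2a_i-1)^2=1+4a_i(a_i-1)\le1+4K(a_i-1)$. It follows that
$$\begin{aligned}\mathbb E[\|\tilde g\|^2\mid u]&\le3\kappa\Big(\rho^2\sum_{i\ne l}a_ia_l\,\mathbb E[x_i^2x_l^2]+\sum_ia_iv_i+\sum_{i\in S}(2a_i-1)^2v_iu_i^2\Big)\\&\le\kappa\big(3\rho^2\Gamma+24K\,p(u)\big).\end{aligned}$$

Let $u^\circ$ minimize $\Phi$ over the ball of radius $\rho$, and let $\Delta(u)=\Phi(u)-\Phi(u^\circ)$. Since $\Phi-p$ is convex and $p$ is a nonnegative quadratic form, first-order optimality gives $\Delta(u)\ge p(u-u^\circ)$ on the ball. Consequently,
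$$p(u)\le2p(u^\circ)+2\Delta(u),\qquad p(u^\circ)\le2p(u)+2\Delta(u).$$

Projected gradient descent started at $0$ satisfies, for every $u$ in the ball (Zinkevich, 2003),
$$\sum_{t=1}^T(\tilde g^t)^\top(u^t-u)\le\frac{\rho^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|\tilde g^t\|^2.\tag{5}$$
Put $\theta=10^{-4}$ and $E_0=\rho^2/(2\theta K)+3\theta\rho^2\Gamma/(2K)=O(\Gamma/K)$. Apply (5) at $u^\circ$, take expectations, and use the convexity of $\Phi$. This gives
$$\mathbb E\,\Delta(\hat u)\le E_0+12\theta\,\mathbb E\,p(\hat u)\le E_0+24\theta\big(p(u^\circ)+\mathbb E\,\Delta(\hat u)\big).$$
Thus $\mathbb E\,\Delta(\hat u)\le2E_0+48\theta\,p(u^\circ)$. As $\Delta(\hat u)\ge0$, with probability at least $0.99$,
$$\Delta(\hat u)\le200E_0+\tfrac12p(u^\circ)\le200E_0+p(u)+\Delta(u)$$
for all $u$ in the ball. On this event,
$$L(\hat w)\le\Phi(\hat u)\le L(\sqrt a\circ u)+2p(u)+200E_0.\qquad∎$$

### A.3 Proof of Lemma 3.4

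Each of the following events has probability at least $0.99$.

1. $|S|\le\Lambda$, because $\mathbb E|S|\le\sum_iq_i\le\delta d+2K$.
2. $z\in H_a$, because $z$ is supported on $S$ and $\mathbb E\sum_{i\in S}z_i^2/a_i\le8\le\rho^2/100$.
3. $\Gamma+K\|z-w\|_\Sigma^2+KP(z)+\sum_ia_iw_i^2\le24300$, because by Lemma 3.2 its mean is at most $159+4+28+52=243$.
4. The conclusion of Lemma 3.3 holds.

On their intersection, $L(\hat w)\le L(z)+O(1/K)$. By (3), $L(z)\le L(w)+\mu(4-w^\top z)+O(1/K)$, which proves (4). By Cauchy–Schwarz, $w^\top\hat w\le\rho\,(\sum_ia_iw_i^2)^{1/2}=O(1)$. ∎

### A.4 Proof of Lemma 3.5

Condition on the first round. Then $\hat g_i$ is an average of $K$ independent copies of $(\psi-y)x_i$. This variable has mean $\nabla L(\hat w^{(1)})_i$, and its second moment is at most
$$2\rho^2\sum_la_l\,\mathbb E[x_i^2x_l^2]+2v_i.$$
Now average over the first round. Since $\mathbb E\,a_l\le13$ and $\|x\|\le1$, the mean squared error is at most $(26\rho^2+2)v_i/K$. ∎

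### A.5 Proof of Proposition 3.6

Let $t=8\ln(100K^2)$. Call a run of SAER *successful* if its risk is $L_\star+O(1/K)$ and its second round has $\Gamma\le C_1$ and $\max_ia_i^2v_i\le t$. The proof of Theorem 3.1 gives the first two conditions with probability at least $7/8$.

For the third condition, suppose that $a_i^2v_i>t$. Then $v_i>t\delta^2\ge t/K^2$, and
$$K\hat v_i\le\hat q_i<\sqrt{v_i/t}<Kv_i/2.$$
At most $K^2$ indices have $v_i>t\delta^2$. For each of them, $\hat v_i<v_i/2$ has probability at most $e^{-Mv_i/8}\le e^{-t/8}$. So the third condition fails with probability at most $0.01$, and a run is successful with probability at least $3/4$. Among $J=\lceil\log_4(2/\beta)\rceil$ independent runs, one is successful with probability at least $1-\beta/2$.

We next estimate the risk of a candidate $\sqrt a\circ u$. Split $S$ into $\kappa'=\lceil\Lambda/\lfloor k/2\rfloor\rceil$ groups of size at most $\lfloor k/2\rfloor$, some possibly empty. Draw a group $G$ with probability
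$$p_G=\frac12\Big(\frac{\|u_G\|^2}{\|u\|^2}+\frac1{\kappa'}\Big),$$
and put $\phi=u_G^\top x'_G/p_G-y$. For a zero candidate put $\phi=-y$. Two independent draws on the same example give $X=\frac12\phi\phi'$, which is an unbiased estimate of the risk.

We have $p_G\ge\|u_G\|/(\|u\|\sqrt{\kappa'})$ and $\|x'\|^2\le K$. Hence, for *every* candidate, $X$ lies in a known interval of length $b=O(\kappa'K)$.

Let $A$ be the block-diagonal matrix with blocks $u_Gu_G^\top/\|u_G\|^2$, taken to be zero when $u_G=0$. Then $\operatorname{tr}A=\|A\|_F^2\le\kappa'$ and $0\le A_{ii}\le1$. Moreover, $\mathbb E[\phi^2\mid x,y]\le4\rho^2x'^\top Ax'+2$. Separating the diagonal of $A$ and applying Cauchy–Schwarz to the rest gives
$$(x'^\top Ax')^2\le2\sum_iA_{ii}x_i'^4+2(1+\kappa')\sum_{i\ne l}x_i'^2x_l'^2.$$
Therefore $\mathbb EX^2=O\big(\kappa'(\Gamma+\max_ia_i^2v_i)\big)$. For a successful run this is $O(\kappa't)$.

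We use the following bounds of Maurer and Pontil (2009, Theorems 4 and 10). Let $\bar X$ and $V$ be the sample mean and unbiased sample variance of $\nu$ independent copies of $X$. With probability at least $1-5e^{-\lambda}$,
$$|\bar X-\mathbb EX|\le\omega:=\sqrt{\frac{2V\lambda}\nu}+\frac{7b\lambda}{3(\nu-1)},\qquad\sqrt V\le\sqrt{\operatorname{Var}X}+b\sqrt{\frac{2\lambda}{\nu-1}}.$$
Take $\lambda=\ln(10J/\beta)$ and $\nu=\lceil\kappa'K^2t\lambda\rceil$, and return the candidate that minimizes $\bar X+\omega$. With probability at least $1-\beta/2$, this quantity bounds the risk of every candidate from above, and exceeds the risk of a successful one by $O(1/K)$. The validation uses $J\nu$ examples. Since $\kappa'K^2=O(K^2+K^2\Lambda/k)$, this is within the stated bound. ∎

## B. Lower bounds

We may assume that the learner never reads the same entry twice.

### B.1 Recovering hidden signs

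Let $40\le s\le d$, and take $s$ disjoint blocks of $b=\lfloor d/s\rfloor$ coordinates, so that $bs\ge d/2$. Each block $j$ has a hidden position $I_j$ and a hidden sign $\sigma_j$, all uniform and independent. Fix $\alpha,\gamma\in(0,1]$. An example is generated from three independent variables:

- a uniform sign $\zeta$;
- a sign $\xi$ with mean $\gamma$;
- a type $\tau$, equal to $0$ with probability $1/2$ and to each $j\in[s]$ with probability $1/(2s)$.

We set $y=\alpha\zeta$. If $\tau=0$ then $x=0$, and otherwise $x=\zeta\xi\sigma_\tau\mathbf e_{I_\tau}$, where $\mathbf e_i$ is the $i$th standard basis vector.

When the learner has finished reading, it is told the positions $I$ and guesses the signs $\sigma$. Let $W$ be the number of wrong guesses. The next lemma applies Assouad's method with a cap on the number of reads in each block.

**Lemma B.1.** *We have $\mathbb E\,W\ge0.4s$ in each of the following cases:*

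*(i) $N\le ds/800$;*

*(ii) $\gamma\le1/2$ and $N\le s^2/(6000\gamma^2)$;*

*(iii) $\gamma\le1/2$ and $m\le s/(150\gamma^2)$.*

*Proof.* Fix a block $j$ and an integer $Q\ge1$. Stop the learner just before its $(Q+1)$st read in block $j$. Consider the positions $I$, the other signs, the learner's random seed, the labels and the stopped transcript. Let $\mathbb P_\pm$ be their joint law given $\sigma_j=\pm1$.

The guess of $\sigma_j$ is wrong with probability at least $(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-))/2$, minus the probability that block $j$ receives more than $Q$ reads. At most $N/Q$ blocks receive that many reads. So if $\mathrm{TV}\le0.1$ for every $j$, then
$$\mathbb E\,W\ge0.45s-N/Q.\tag{6}$$

(i) Consider a *silent* run on the same examples, in which every read in block $j$ is answered by $0$. For either value of $\sigma_j$, the true run agrees with it until it reads position $I_j$ of an example of type $j$.

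The silent run does not depend on $I_j$, and it does not distinguish type $j$ from type $0$. Given that a type is $0$ or $j$, it equals $j$ with probability at most $1/s$. Each read of the silent run in block $j$ therefore causes a disagreement with probability at most $1/(bs)$. Hence $\mathrm{TV}\le Q/(bs)$. Take $Q=\lfloor bs/10\rfloor\ge d/40$ in (6).

(ii) Condition on $I$ and the other signs, and apply the chain rule for relative entropy. A read at a position other than $I_j$ has the same conditional law under both values of $\sigma_j$.

A read at $I_j$ can be nonzero only if all earlier reads of that example were zero. In that case type $0$ has not been excluded. So the read is nonzero with conditional probability at most $1/s$, and this probability does not depend on $\sigma_j$. If the read is nonzero, it is a sign with mean $\gamma\zeta\sigma_j$. Each such read thus contributes at most
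$$\frac1s\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}s.$$
Pinsker's inequality gives $\mathrm{TV}^2\le3Q\gamma^2/(2s)$. Take $Q=\lfloor s/(150\gamma^2)\rfloor\ge s/(300\gamma^2)$ in (6).

(iii) Do not stop the learner. Position $I_j$ is read at most $m$ times, so the computation in (ii) gives $\mathrm{TV}^2\le3m\gamma^2/(2s)\le0.01$. Thus $\mathbb E\,W\ge0.45s$. ∎

Given a predictor $h$, we guess $\sigma_j$ to be the sign of
$$\bar h_j=\tfrac12\big(h(\mathbf e_{I_j})-h(-\mathbf e_{I_j})\big).$$
Suppose that $\varepsilon$-accuracy forces $W\le s/8$. A learner that succeeds with probability $3/4$ then has $\mathbb E\,W\le s/8+s/4<0.4s$, so none of the three cases can hold.

### B.2 Proof of Theorem 2.1

**Arbitrary predictors.** Take $s=\lfloor1/(32\varepsilon)\rfloor$, $\alpha=1$ and $\gamma=1/\sqrt s$. The unit vector $w^\circ=\gamma\sum_j\sigma_j\mathbf e_{I_j}$ satisfies $\mathbb E[y\mid x]=x^\top w^\circ$. Therefore
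$$L(h)-L_\star=\tfrac12\,\mathbb E\big(h(x)-x^\top w^\circ\big)^2\ge\frac1{4s}\sum_j(\bar h_j-\gamma\sigma_j)^2\ge\frac W{4s^2}.$$
An $\varepsilon$-accurate $h$ thus has $W\le4\varepsilon s^2\le s/8$. By Lemma B.1,
$$N>ds/800,\qquad N>s^3/6000,\qquad m>s^2/150.$$

**Bounded norm.** Let $\gamma=4\varepsilon$, and draw $\sigma$ uniformly from $\{\pm1\}^d$. The label $y$ is a uniform sign. Given $y$, the attributes are independent, take values $\pm1/\sqrt d$, and have means $\gamma\sigma_iy/\sqrt d$. For every vector $z$,
$$L(z)=\frac12-\frac{\gamma\,\sigma^\top z}{\sqrt d}+\frac12\|z\|_\Sigma^2.$$
The unit vector $\sigma/\sqrt d$ has risk at most $\frac12-\gamma+\frac12(\gamma^2+1/d)\le\frac12-3\varepsilon$. An $\varepsilon$-accurate output $\hat w$ must therefore satisfy $\sigma^\top\hat w\ge\sqrt d/2$.

Compare this with the experiment in which the attributes are unbiased. There $\hat w$ is independent of $\sigma$. By Hoeffding's inequality, the event $\sigma^\top\hat w\ge\sqrt d/2$ then has probability at most $e^{-d/(8R^2)}$.

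Each read contributes at most $\gamma^2$ to the relative entropy of the biased experiment with respect to the unbiased one. The data-processing inequality, applied to the event above, gives
$$16\varepsilon^2N\ge\frac34\cdot\frac d{8R^2}-\ln2.$$
If $d/R^2\ge16$, this yields $N\ge d/(320R^2\varepsilon^2)$. Otherwise $d/(R^2\varepsilon^2)\le16/\varepsilon^2$, and the claim follows from $N=\Omega(1/\varepsilon^3)$. ∎

### B.3 Proof of Theorem 2.2

Take $s=\lfloor1/(16\varepsilon)^2\rfloor$, $\alpha=1/\sqrt s\ge16\varepsilon$ and $\gamma=1$. The unit vector $w^\circ=\alpha\sum_j\sigma_j\mathbf e_{I_j}$ has zero loss on every example of nonzero type. On type $0$ its loss is $\alpha$, and no prediction has smaller expected loss there. Hence
$$L(h)-L_\star\ge L(h)-L(w^\circ)\ge\frac1{2s}\sum_j|\bar h_j-\alpha\sigma_j|\ge\frac{\alpha W}{2s}.$$
An $\varepsilon$-accurate $h$ has $W\le2\varepsilon s/\alpha\le s/8$. By Lemma B.1(i), $N>ds/800=\Omega(d/\varepsilon^2)$. ∎
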